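\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\spn}{span}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Inference on Optimal Dynamic Policies via Exact Recovery of Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ties between treatments make it hard to build confidence intervals for the structural parameters and the value of an optimal dynamic treatment regime. Chen, Austern and Syrgkanis obtained asymptotically linear estimators for two periods by softmax smoothing, assuming a polynomial bound on the density of near ties. We obtain the same expansion, with the same influence function, for any fixed horizon under a much weaker condition. For piecewise analytic features of categorical and continuously distributed covariates, the condition holds at every parameter value, so no margin assumption is needed. For an arbitrary covariate law, it holds at almost every parameter value within each pattern of ties. The estimator identifies ties from exact linear dependencies among feature vectors. Under the original bounded-density assumption, it also reduces the $n^{1/2}$-scaled error due to not knowing the optimal treatments to order $n^{-1/2}$, where no deterministic softmax temperature can guarantee better than $n^{-1/6}$. Finally, we prove that the remaining condition is sharp. In particular, no estimator is asymptotically linear at every law.
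\end{abstract}

\section{Introduction}

A clinic or a platform that treats the same subjects repeatedly wants to know how well the best adaptive strategy would do, and how much each early decision matters when the later ones are made optimally. Both questions involve a maximum over treatments. Some subjects may respond equally well to two treatments, and the maximum is then not differentiable, so the usual Wald intervals fail.

We observe $n$ i.i.d.\ trajectories $Z=(X_1,T_1,\dots,X_H,T_H,Y)$. The horizon $H$ is fixed, the state $X_k$ may contain the whole history, and each treatment $T_k$ takes one of $K$ values. The blip effect of period $k$ is linear in known features, with coefficient $\psi_k$. We seek \emph{asymptotically linear} estimators of the $\psi_k$ and of the optimal value $V^*$: up to $o_p(n^{-1/2})$, the error should be the sample mean of a fixed centered function with finite variance.

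Chen, Austern and Syrgkanis \cite[Theorem 1]{CAS} achieved this for $H=2$ by replacing the maximum with a softmax. They assume that near zero each positive suboptimality gap has a density
\begin{equation}\label{eq:density}
f(t)\le C\,t^{\delta-1}\qquad\text{for some }\delta\in(0,1],
\end{equation}
and they take a temperature $n^{1/(2+2\delta)}\ll\beta\ll n^{1/2}$. This margin condition is retained in the later and more general theory of Whitehouse, Chen, Austern and Syrgkanis \cite{WCAS}. We improve the theorem in three ways.

\begin{enumerate}
\item \emph{Weaker assumptions} (Theorem~\ref{thm:main}). One estimator, with one choice of tuning constants, has the expansion of \cite{CAS} for every fixed horizon in each of three cases: under \eqref{eq:density}, with $\delta$ unknown; with no margin condition, for a class of designs that includes polynomial, spline and kernel features of covariates with arbitrary densities; and for every design, outside a set of parameters of codimension at least one within each pattern of ties.
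\item \emph{Smaller error} (Theorem~\ref{thm:main} and Proposition~\ref{prop:soft}). Under \eqref{eq:density}, the $n^{1/2}$-scaled distance to an oracle that knows the optimal treatments is $O_p(n^{-\delta/2})$. For the softmax it can be of order at least $n^{-\delta/(4+2\delta)}$ at every temperature.
\item \emph{A matching impossibility result} (Theorem~\ref{thm:sharp}). Our condition concerns the decay of one function $b$, which counts only a special kind of near tie. Among classes of laws defined by the decay of $b$, we determine exactly which admit an asymptotically linear estimator.
\end{enumerate}

As in \cite{CAS}, all guarantees are asymptotic at a fixed law. We do not claim uniformity over laws.

\section{Related Literature}

The model and $g$-estimation are due to Robins \cite{Robins}, who also identified the difficulty caused by ties. Hirano and Porter \cite{HP} showed that non-differentiable functionals have no regular estimators. Their result leaves room for asymptotic linearity at each fixed law, which is the subject of Theorem~\ref{thm:sharp}. We use the orthogonal moments of \cite{DML,LS,CAS}.

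For structural parameters, earlier remedies include thresholding \cite{MR,CMS}, the $m$-out-of-$n$ bootstrap \cite{CLZ}, and adaptive intervals that may be conservative \cite{Laber}. Closest in spirit to our method is penalized Q-learning \cite{Song}, which forces the fitted contrast to vanish on tied subjects and has an oracle property for finitely supported tailoring covariates. Adaptive Q-learning \cite{GSK} extends that approach to continuous covariates. The idea of imposing estimated ties exactly comes from this line of work, and ultimately from Hodges' estimator. These methods judge a tie by the size of a subject's estimated contrast. We require in addition a linear dependence between subjects, and this is what removes the margin condition.

For the value, Luedtke and van der Laan \cite{LvdL} and Shi, Lu and Song \cite{SLS} obtain studentized normal limits under ties by repeated refitting, provided the regret of the fitted policies is negligible. Softmax methods now cover nonparametric outcome models \cite{WCAS} and Markov decision processes \cite{Wei,Lu}. Our results concern linear blips and do not replace these.

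Detecting a subspace from small linearly dependent sets is an idea from robust subspace recovery \cite{HM,AW}. Deciding among countably many exact hypotheses outside a null set of parameters goes back to Cover \cite{Cover}. Our lower bound combines Le Cam's third lemma, as used in the study of non-regular problems, with a classical gliding hump construction.

\section{Identification via G-Estimation}

Let $\phi_k(\tau,x)\in\R^{d_k}$ be known feature maps of fixed dimension, and put
\[
\Phi_k=\phi_k(T_k,X_k),\qquad r_k(X_k)=\E(\Phi_k\mid X_k),\qquad M_k=\Phi_k-r_k(X_k),\qquad G_k=\E(M_kM_k^\top).
\]
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L_2(P)$ norm, $\Pn$ for the sample mean, and $\Pi_S$ for the orthogonal projection on a subspace $S$.

\begin{assumption}\label{ass:basic}
For some $B\ge1$, which need not be known, $|Y|\le B$ and $\|\phi_k\|\le B$. Each $G_k$ is invertible.
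\end{assumption}

Starting from $W_H=Y$, define for $k=H,\dots,1$
\begin{equation}\label{eq:target}
\psi_k=G_k^{-1}\E(M_kW_k),\qquad
W_{k-1}=W_k+\max_\tau\psi_k^\top\phi_k(\tau,X_k)-\psi_k^\top\Phi_k,
\end{equation}
and let $V^*=\E(W_0)$. Under sequential ignorability and a linear structural nested mean model, $\psi_k^\top\phi_k$ is the optimal blip function and $V^*$ is the optimal value \cite{Robins,CAS}. Our proofs use only \eqref{eq:target}. For $H=2$, $\psi_1$ and $\psi_2$ are the first and second period parameters of \cite{CAS}.

Let $q_k(X_k)=\E(W_k\mid X_k)$ and $\varepsilon_k=W_k-q_k-\psi_k^\top M_k$. We treat the value as the parameter of a period zero by setting $\psi_0=V^*$, $M_0=G_0=1$ and $q_0=0$. Then $\E(M_k\varepsilon_k)=0$ for $0\le k\le H$.

Let $\cA_k(x;\psi)$ be the set of treatments maximizing $\psi^\top\phi_k(\tau,x)$, and let $\bar\phi_k(x;\psi)$ be the average of $\phi_k(\tau,x)$ over that set. Define recursively
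\begin{equation}\label{eq:if}
\rho_k=G_k^{-1}\Big(M_k\varepsilon_k+\sum_{j>k}J_{kj}\rho_j\Big),\qquad
J_{kj}=\E\big[M_k\{\bar\phi_j(X_j;\psi_j)-\Phi_j\}^\top\big].
\end{equation}
These functions are bounded and centered. For $H=2$ they are the influence functions of \cite{CAS}.

\section{Challenges in Inference: Ties and Near Ties}

In this section and the next we fix a period and drop its index. The gap of treatment $\tau$ is
\[
\Delta_\tau(x;\psi)=\max_{\tau'}\psi^\top\{\phi(\tau',x)-\phi(\tau,x)\}.
\]
Let $\Gamma(x)$ be the smallest positive gap at the true parameter, with $\Gamma(x)=\infty$ if all treatments are optimal. The \emph{margin function} is $g(t)=P\{\Gamma(X)\le t\}$. It always tends to zero as $t\downarrow0$, and \eqref{eq:density} implies $g(t)=O(t^\delta)$.

The estimated gap of a tied subject is of order $n^{-1/2}$. A smoothing or thresholding rule must therefore treat gaps up to some $t_n\gg n^{-1/2}$ as ties. This also affects subjects whose gaps are small but positive, and causes a bias of up to about $t_ng(t_n)$. A margin condition makes that bias negligible, but it can fail in simple models. If $\phi(\tau,x)=\tau e^{-x^2}$ with $\tau\in\{0,1\}$, $X$ is standard exponential and $\psi=1$, then $g(t)=\exp\{-\sqrt{\log(1/t)}\}$ for $t<1$. So \eqref{eq:density} fails for every $\delta$.

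The covariates carry information that such rules ignore. The feature differences of tied subjects lie exactly in $\psi^\perp$, so a few of them are linearly dependent without spanning $\R^d$. Vectors drawn from a density never behave like this, however close to $\psi^\perp$ they fall.

\section{Carriers and the Tie Space}\label{sec:carrier}

To use this observation for a general covariate law, we need a folklore decomposition.

\begin{lemma}[Carriers]\label{lem:carrier}
For every random vector $D\in\R^d$ there is a random subspace $L$, taking countably many values, such that $D\in L$ almost surely and
\begin{equation}\label{eq:carrier}
P(D\in S,\ L\not\subset S)=0\qquad\text{for every fixed subspace }S.
\end{equation}
It is almost surely unique and can be taken to be a function of $D$.
\end{lemma}

We call $L$ the \emph{carrier} of $D$. If $D$ has a density, then $L=\R^d$. If $D$ is discrete, then $L=\spn(D)$.

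For each pair $e=\{\tau,\tau'\}$ of treatments, taken in a fixed order, let $D_e(X)=\phi(\tau,X)-\phi(\tau',X)$, and let $L_e(X)$ be its carrier. The \emph{carriers of the design} are the values that some $L_e(X)$ takes with positive probability. They do not depend on $\psi$.

The \emph{tie space} $N=N(\psi)$ is the sum of all carriers $L$ such that $P\{e\subset\cA(X;\psi),\ L_e(X)=L\}>0$ for some $e$. By \eqref{eq:carrier} with $S=\psi^\perp$, and because there are countably many carriers,
\begin{equation}\label{eq:N}
N\subset\psi^\perp,\qquad\text{and almost surely}\quad e\subset\cA(X;\psi)\ \Longrightarrow\ D_e(X)\in N.
\end{equation}
Our replacement for the margin function is
\begin{equation}\label{eq:b}
b(t)=P\Big\{\text{for some }e:\ \max_{\tau\in e}\Delta_\tau(X;\psi)\le t\ \text{ and }\ 0<\|\Pi_{N+L_e(X)}\psi\|\le t\Big\}.
\end{equation}
A near tie counts in $b$ only if its \emph{entire carrier} is nearly, but not exactly, orthogonal to $\psi$.

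\begin{proposition}\label{prop:b}
\begin{enumerate}
\item[(a)] Always $b\le g$.
\item[(b)] If the design has finitely many carriers, then for every $\psi$ we have $b(t)=0$ for all small $t$. This is the case if the sample space splits into finitely many events, conditionally on each of which every $D_e(X)$ is either constant or a real analytic function of a random vector with a density on a connected open set.
\item[(c)] Fix any law of $X$. The sets $\Theta_N=\{\psi:N(\psi)=N\}$ form a countable partition of $\R^d$. Suppose $\Theta_N$ is nonempty and $s=\dim N^\perp\ge1$. Then $\Theta_N$ has positive Lebesgue measure in $N^\perp$. Moreover, for all $\psi\in\Theta_N$ outside a set of Hausdorff dimension at most $s-1$, we have $b(t)=O(t^\delta)$ for some $\delta>0$. If $s=0$, then $b\equiv0$.
\end{enumerate}
\end{proposition}

Part (b) covers states that consist of categorical variables with finitely many levels and continuous variables with a joint conditional density. The features may be polynomials, splines, Gaussian kernels or a fixed ReLU network. The density need not be bounded, and $g$ may tend to zero arbitrarily slowly.

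Part (c) is stated within each $\Theta_N$ because the parameters with $N\ne\{0\}$ are themselves a null set in $\R^d$. A statement for almost every $\psi\in\R^d$ would say nothing about ties.

\section{Estimation Procedure and Main Theorem}

Choose a pilot size $m_n\le n$ and a tolerance $t_n$, both deterministic, with
\begin{equation}\label{eq:tuning}
m_n\to\infty,\qquad t_n\to0,\qquad n^{1/2}t_n\to\infty.
\end{equation}
The \emph{default} is $m_n=\lceil\log n\rceil$ and $t_n=n^{-1/2}\log n$. A \emph{circuit} is a linearly dependent indexed family of vectors whose proper subfamilies are all independent.

Given regression estimates $\hat r_k,\hat q_k$, put $\hat M_k=\Phi_k-\hat r_k(X_k)$. Start with $\hat W_H=Y$ and perform the following steps for $k=H,\dots,1$.

\paragraph{Step 1: Estimate the structural parameter.}
Set $\hat G_k=\Pn(\hat M_k\hat M_k^\top)$ and $\hat\psi_k=\hat G_k^{-1}\Pn\{\hat M_k(\hat W_k-\hat q_k)\}$, with $\hat\psi_k=0$ if $\hat G_k$ is singular.

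\paragraph{Step 2: Estimate the tie space.}
Call an index $i\le m_n$ \emph{active} for the pair $e$ if $\Delta_\tau(X_{k,i};\hat\psi_k)\le t_n$ for both $\tau\in e$. A \emph{candidate} is the span of a circuit $(D_e(X_{k,i}))_{i\in I}$ whose indices are all active for $e$. List the candidates of all pairs in increasing order of $\max I$, using any fixed rule when these are equal.

Start from $\hat N_k=\{0\}$. For each candidate $S$ in turn, replace $\hat N_k$ by $\hat N_k+S$ if $\|\Pi_{\hat N_k+S}\,\hat\psi_k\|\le t_n$.

\paragraph{Step 3: Update the outcome.} Set
\[
\tilde\psi_k=\hat\psi_k-\Pi_{\hat N_k}\hat\psi_k,\qquad
\hat W_{k-1}=\hat W_k+\hat\psi_k^\top\{\bar\phi_k(X_k;\tilde\psi_k)-\Phi_k\}.
\]
Thus the projected estimate chooses the treatments and the original estimate evaluates them.

\medskip
Finally let $\hat V=\hat\psi_0=\Pn\hat W_0$, which is Step 1 with $\hat M_0=1$ and $\hat q_0=0$. Step 2 examines $O(K^2m_n^{d_k+1})$ index sets and does not need to know the carriers. It does rely on exact linear dependence, and our analysis assumes exact arithmetic.

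About the regressions we assume only what debiased machine learning would need if $W_k$ were observed.

\begin{assumption}\label{ass:nuis}
For $1\le k\le H$, the estimates $\hat r_k,\hat q_k$ are uniformly bounded and
\[
\Pn\{\|\hat r_k-r_k\|^2+(\hat q_k-q_k)^2\}=o_p(1),\qquad
\Pn\{\hat M_k(W_k-\hat q_k-\psi_k^\top\hat M_k)-M_k\varepsilon_k\}=o_p(n^{-1/2}).
\]
\end{assumption}

Appendix~\ref{app:nuis} verifies this for the regression estimates in \cite[Theorem 1]{CAS}. It also verifies it for uniformly bounded estimates that are cross-fitted over a fixed number of equal folds and satisfy
\begin{equation}\label{eq:rates}
\|\hat r_k-r_k\|_2=o_p(n^{-1/4}),\qquad\|\hat q_k-q_k\|_2=o_p(1),\qquad\|\hat r_k-r_k\|_2\,\|\hat q_k-q_k\|_2=o_p(n^{-1/2}).
\end{equation}
Any preliminary version of $W_k$ used to train a cross-fitted $\hat q_k$ is computed within the training folds.

Define $\hat\rho_k$ by \eqref{eq:if}, replacing $\E$ by $\Pn$, $\bar\phi_j(\cdot;\psi_j)$ by $\bar\phi_j(\cdot;\tilde\psi_j)$, and all other unknowns by their hatted versions. Let $\hat\psi_k^\circ$ be the \emph{oracle} estimator, which uses the same regression estimates but is given the true $\bar\phi_j(\cdot;\psi_j)$ in Step 3.

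\begin{theorem}[Main Theorem]\label{thm:main}
Let Assumptions~\ref{ass:basic} and~\ref{ass:nuis} and \eqref{eq:tuning} hold. Fix $k\in\{0,\dots,H\}$ and suppose that
\begin{equation}\label{eq:C}
m_n\,b_j(2t_n)\to0\qquad\text{for every period }j>k.
\end{equation}
\begin{enumerate}
\item[(i)] For $k\le l\le H$,
\begin{equation}\label{eq:AL}
n^{1/2}(\hat\psi_l-\psi_l)=n^{-1/2}\sum_{i=1}^n\rho_l(Z_i)+o_p(1).
\end{equation}
\item[(ii)] Stack these periods into vectors $\psi,\hat\psi,\rho,\hat\rho$. Then $\hat\Sigma=\Pn(\hat\rho\hat\rho^\top)$ is consistent for $\Sigma=\E(\rho\rho^\top)$. If $c^\top\Sigma c>0$, the interval $c^\top\hat\psi\pm z_{1-\alpha/2}(c^\top\hat\Sigma c/n)^{1/2}$ covers $c^\top\psi$ with probability tending to $1-\alpha$. Here $z_{1-\alpha/2}$ is the standard normal quantile.
\item[(iii)] If in addition $g_j(t)=O(t^\delta)$ for all $j>k$, then $n^{1/2}(\hat\psi_k-\hat\psi_k^\circ)=O_p(n^{-\delta/2})$.
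\end{enumerate}
With the default tuning, \eqref{eq:C} holds in period $j$ if any one of the following is true: the design has finitely many carriers; $g_j(t)=o\{1/\log(1/t)\}$, which is implied by \eqref{eq:density}; or $\psi_j$ is outside the exceptional sets of Proposition~\ref{prop:b}(c).
\end{theorem}

For $H=2$ and $k=1$, this gives the conclusion of \cite[Theorem 1]{CAS} with \eqref{eq:density} replaced by \eqref{eq:C}. With finitely many carriers, every tuning that satisfies \eqref{eq:tuning} works.

\section{Asymptotic Linearity for the Optimal Policy Value}

The value is the case $k=0$ of Theorem~\ref{thm:main}. We record the version with no condition on the gaps.

\begin{corollary}
Let Assumptions~\ref{ass:basic} and~\ref{ass:nuis} and \eqref{eq:tuning} hold, and suppose that each period has finitely many carriers. Then, whatever the values of $\psi_1,\dots,\psi_H$,
\[
n^{1/2}(\hat V-V^*)=n^{-1/2}\sum_{i=1}^n\rho_0(Z_i)+o_p(1),\qquad
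\rho_0=W_0-V^*+\sum_{j=1}^H\E\{\bar\phi_j(X_j;\psi_j)-\Phi_j\}^\top\rho_j.
\]
If $\E\rho_0^2>0$, the interval $\hat V\pm z_{1-\alpha/2}(\Pn\hat\rho_0^2/n)^{1/2}$ has limiting coverage $1-\alpha$.
\end{corollary}

\section{Limits of Softmax Smoothing and of Asymptotic Linearity}\label{sec:limits}

Both negative results already hold in a two-period randomized trial. Let $X_1$ be constant. Let $T_1,T_2$ be Bernoulli$(1/2)$ and let $U$ have a nondegenerate law $\nu$ on $[0,1]$, all three independent. Put $X_2=(T_1,U)$. For $\vartheta\in(0,1)$, let $Y\in\{-2,2\}$ and
\[
\E(Y\mid X_2,T_2)=T_1T_2(\vartheta-U),\qquad\phi_1(\tau)=\tau,\qquad\phi_2(\tau,X_2)=\tau T_1(1,-U)^\top.
\]
Call this law $P_{\vartheta,\nu}$. The blip model is correct, with
\[
\psi_2=(\vartheta,1)^\top,\qquad\psi_1=F_\nu(\vartheta):=\int(\vartheta-u)_+\,d\nu(u).
\]
Period one has a single carrier. The carriers of period two are $\{0\}$, the line through $(1,-u)$ for each atom $u$ of $\nu$, and $\R^2$ if $\nu$ has a non-atomic part.

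Assumption~\ref{ass:basic} holds. The $r_k$ are known, and $q_2=T_1(\vartheta-U)/2$ and $q_1=\psi_1/2$ are consistently estimable because $\vartheta=\E(4Y+U)$. So \eqref{eq:rates} can be met at every $P_{\vartheta,\nu}$.

Let $\hat\psi_1^\beta$ be the softmax estimator of \cite{CAS}. In the update of the outcome it replaces $\max(0,z)$ by $z/(1+e^{-\beta z})$, where $z$ is the estimated second period effect. To isolate the effect of smoothing, we give this estimator and the oracle the true $r_k$ and $q_k$.

\begin{proposition}[No temperature suffices]\label{prop:soft}
\begin{enumerate}
\item[(a)] For each $\delta\in(0,1]$ there is a law $P_{\vartheta,\nu}$ with finitely many carriers, satisfying \eqref{eq:density}, at which $n^{1/2}(\hat\psi_1^\beta-\hat\psi_1^\circ)$ is not $o_p(n^{-\delta/(4+2\delta)})$ for any deterministic sequence $\beta=\beta_n\ge1$.
\item[(b)] For each deterministic sequence $\beta_n\ge1$ there is a law $P_{\vartheta,\nu}$ with finitely many carriers at which \eqref{eq:AL} fails for $\hat\psi_1^\beta$. If $\beta_n=o(n^{1/2})$, the law can be chosen so that $\hat\psi_1^\beta$ is not even $n^{1/2}$-consistent.
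\end{enumerate}
\end{proposition}

Every law satisfies $b(t)\to0$, so \eqref{eq:C} only asks for a rate. The next theorem shows that any prescribed rate is enough and that some prescribed rate is necessary.

A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ with $\omega(0+)=0$. A set $\Omega$ of moduli is \emph{dominated} if there is a modulus $\bar\omega$ such that $\omega(t)=O\{\bar\omega(t)\}$ as $t\downarrow0$ for each $\omega\in\Omega$. Let $\mathcal P(\Omega)$ be the class of laws for which each $b_j$ is $O(\omega)$ for some $\omega\in\Omega$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\Omega$ be a nonempty set of moduli.
\begin{enumerate}
\item[(a)] If $\Omega$ is dominated, then a single choice of $(m_n,t_n)$ satisfies \eqref{eq:tuning} and \eqref{eq:C} at every law in $\mathcal P(\Omega)$.
\item[(b)] If $\Omega$ is not dominated, then no estimator of $\psi_1$ is asymptotically linear at every $P_{\vartheta,\nu}\in\mathcal P(\Omega)$, with any influence functions. More precisely, suppose $\hat\theta_n$ is asymptotically linear at every $P_{\vartheta,\nu}$ that has finitely many carriers and satisfies \eqref{eq:density} with $\delta=1$. Then at some $P_{\vartheta,\nu}\in\mathcal P(\Omega)$, $n^{1/2}|\hat\theta_n-\psi_1|\to\infty$ in probability along a subsequence.
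\end{enumerate}
\end{theorem}

The set of all moduli is not dominated, since $\bar\omega^{1/2}$ is not $O(\bar\omega)$. Hence the density assumption of \cite{CAS} cannot simply be deleted, whatever estimator is used. The theorem concerns asymptotic linearity and does not rule out confidence intervals built in other ways.

\appendix

\section{Omitted Proofs from Section~\ref{sec:carrier}}

We use throughout the elementary bound
\begin{equation}\label{eq:lip}
|\Delta_\tau(x;\psi')-\Delta_\tau(x;\psi)|\le2B\|\psi'-\psi\|.
\end{equation}
It implies that, for $x$ outside the null set in \eqref{eq:N} and simultaneously for all $\psi'$,
\begin{equation}\label{eq:same}
\psi'\perp N\ \text{ and }\ \Gamma(x)>2B\|\psi'-\psi\|\quad\Longrightarrow\quad\cA(x;\psi')=\cA(x;\psi).
\end{equation}
Indeed, by \eqref{eq:lip} a treatment that is suboptimal under $\psi$ remains so under $\psi'$. By \eqref{eq:N}, all treatments in $\cA(x;\psi)$ have the same score under $\psi'$.

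\subsection{Proof of Lemma~\ref{lem:carrier}}

Let $\mu$ be the law of $D$ and put $E_{-1}=\emptyset$. For $j=0,\dots,d$, let $\cL_j$ be the set of $j$-dimensional subspaces $L$ with $\mu(L\setminus E_{j-1})>0$. Let $E_j$ be the union of $E_{j-1}$ and the members of $\cL_j$.

We show by induction that $\cL_j$ is countable and that $\mu(S\setminus E_j)=0$ whenever $\dim S\le j$. This is clear for $j=0$. For $j\ge1$, two distinct members of $\cL_j$ meet in dimension at most $j-1$. The sets $L\setminus E_{j-1}$, $L\in\cL_j$, therefore have positive measure and null pairwise intersections, so there are countably many. A subspace $S$ of dimension at most $j$ either belongs to $\cL_j$ or has $\mu(S\setminus E_{j-1})=0$. This completes the induction, and in particular $\mu(E_d)=1$.

For $v\in E_j\setminus E_{j-1}$, let $L(v)$ be the first member of an enumeration of $\cL_j$ that contains $v$. If $L\in\cL_j$ and $L\not\subset S$, then $\{v\in S:L(v)=L\}$ is contained in the null set $(L\cap S)\setminus E_{j-1}$. Summing over $L$ proves \eqref{eq:carrier} for $L(D)$.

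If $L$ and $L'$ both have the stated properties, applying \eqref{eq:carrier} to each value $S$ of $L'$ gives $L\subset L'$ almost surely. By symmetry $L=L'$. \qed

\subsection{Proof of Proposition~\ref{prop:b}}

(a) On the event in \eqref{eq:b} we have $L_e\not\subset\psi^\perp$, because $N\subset\psi^\perp$. By \eqref{eq:carrier}, almost surely $\psi^\top D_e\ne0$ on that event. The two gaps of $e$ then differ, so one of them lies in $(0,t]$.

(b) Take $t$ smaller than all positive values of $\|\Pi_{N+L}\psi\|$, of which there are finitely many. For the sufficient condition, suppose that on one of the events $D_e=f(\zeta)$, where $f$ is analytic on a connected open set $O$ and $\zeta$ has a conditional density on $O$. If a subspace $S$ does not contain $\spn f(O)$, there is $v\perp S$ with $v^\top f\not\equiv0$. The zero set of $v^\top f$ is Lebesgue null, so $D_e\in S$ has conditional probability zero. By uniqueness, the carrier on this event is $\spn f(O)$. On an event where $D_e$ is constant, the carrier is its span.

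(c) A tie space is a sum of at most $d$ carriers, so there are countably many. If $s=0$, then $\psi=0$ and $b\equiv0$. Let $s\ge1$. For each carrier $L\not\subset N$ choose a unit vector $v_L\in(N+L)\cap N^\perp$, and put $w_L=\sum_eP(L_e=L)$. Then $\sum_Lw_L\le K^2$.

Fix $\psi\in\Theta_N$. Choose finitely many events $\{e\subset\cA(X;\psi),L_e=L\}$ of positive probability whose carriers sum to $N$. For small $\epsilon$, each meets $\{\Gamma>2B\epsilon\}$ with positive probability. By \eqref{eq:same}, $N(\psi')\supset N$ for all $\psi'\in N^\perp$ within distance $\epsilon$ of $\psi$. If the inclusion is strict, then $v_L^\top\psi'=0$ for some $L$. This excludes only countably many hyperplanes of $N^\perp$, so $\Theta_N$ has positive measure.

For $\psi\in N^\perp$ define $\bar b_\psi(t)=\sum_{L\not\subset N}w_L\one\{|v_L^\top\psi|\le t\}$. Since $|v_L^\top\psi|\le\|\Pi_{N+L}\psi\|$, we have $b\le\bar b_\psi$ for $\psi\in\Theta_N$. Let $E$ be the Borel set of $\psi\in N^\perp$ for which $\bar b_\psi(t)$ is not $O(t^\delta)$ for any $\delta>0$.

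Suppose $E$ has Hausdorff dimension greater than $s-1$. Frostman's lemma \cite[Theorem 8.8]{Mattila} then gives $\gamma>0$ and a probability measure $\mu$, with compact support in $E$, under which every ball of radius $t$ has mass at most $Ct^{s-1+\gamma}$. For $t\le1$, the part of the support in a slab $\{|v_L^\top\psi|\le t\}$ is covered by $O(t^{1-s})$ such balls, uniformly in $L$. Hence $\int\bar b_\psi(t)\,d\mu(\psi)=O(t^\gamma)$ and
\[
\int\sum_{j\ge1}2^{j\gamma/2}\,\bar b_\psi(2^{-j})\,d\mu(\psi)<\infty.
\]
By monotonicity, $\bar b_\psi(t)=O(t^{\gamma/2})$ for $\mu$-almost every $\psi$. This contradicts the definition of $E$. \qed

\section{Main Recovery Lemma}

We again fix a period and drop its index. In this section $\hat\psi$ may depend on the sample in any way.

\begin{lemma}[Recovery of ties]\label{lem:recover}
If $\hat\psi-\psi=O_p(n^{-1/2})$ and \eqref{eq:tuning} holds, then
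\[
P(N\subset\hat N\subset\psi^\perp)\ge1-m_nb(2t_n)-o(1).
\]
\end{lemma}

\begin{proof}
Regard the observed states of this period as the start of an infinite i.i.d.\ sequence $X_1,X_2,\dots$. Condition on all observations but the $i$th and apply \eqref{eq:carrier}. This shows that almost surely, for every $e$, every finite $I$ and every $i\notin I$,
\[
D_e(X_i)\in\spn\{D_e(X_j):j\in I\}\quad\Longrightarrow\quad L_e(X_i)\subset\spn\{D_e(X_j):j\in I\}.
\]
There are two consequences.
\begin{enumerate}
\item[(F1)] The span of a circuit contains the carrier of each of its members.
\item[(F2)] For a given $e$, any $\ell+1$ observations with the same carrier $L$, of dimension $\ell\ge1$, form a circuit that spans $L$.
\end{enumerate}
For (F1), each member of a circuit lies in the span of the others. For (F2), the $\ell+1$ vectors lie in $L$ and so are dependent. If $\ell$ of them were dependent, one would lie in the span of $\ell-1$ others, and that span would have to contain $L$, which is impossible.

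\emph{All ties are found.} Choose finitely many events $\{e\subset\cA(X;\psi),L_e=L\}$ of positive probability, with $L\ne\{0\}$, whose carriers sum to $N$. Let $i_*$ be the first index by which each has occurred $\dim L+1$ times, with $i_*=0$ if $N=\{0\}$. This index is almost surely finite and does not depend on $n$. Since $\Gamma>0$, the event
\[
E_n=\Big\{2B\|\hat\psi-\psi\|\le t_n,\quad i_*\le m_n,\quad\Gamma(X_i)>2t_n\text{ for all }i\le i_*\Big\}
\]
has probability tending to one.

On $E_n$, \eqref{eq:lip} shows that an index $i\le i_*$ is active for $e$ exactly when $e\subset\cA(X_i;\psi)$. The candidates with $\max I\le i_*$ therefore lie in $N$ by \eqref{eq:N}, and their sum is $N$ by (F2). They come first in the list. All are accepted, because every subspace $S\subset N$ satisfies $\|\Pi_S\hat\psi\|=\|\Pi_S(\hat\psi-\psi)\|\le t_n$. Hence $N\subset\hat N$.

\emph{No false tie is imposed.} Suppose that $E_n$ holds and $\hat N\not\subset\psi^\perp$. Then some accepted circuit has a member with $\psi^\top D_e(X_i)\ne0$. By (F1) and the previous step, $N+L_e(X_i)\subset\hat N$. The procedure guarantees $\|\Pi_{\hat N}\hat\psi\|\le t_n$, so
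\[
0<\|\Pi_{N+L_e(X_i)}\psi\|\le\|\Pi_{\hat N}\psi\|\le t_n+\|\hat\psi-\psi\|\le2t_n.
\]
Since $i$ is active for $e$, both true gaps of $e$ at $X_i$ are at most $2t_n$. So one of $X_1,\dots,X_{m_n}$ falls in the nonrandom event that defines $b(2t_n)$. A union bound finishes the proof.
\end{proof}

\begin{lemma}[Policy error]\label{lem:policy}
Under the conditions of Lemma~\ref{lem:recover}, suppose that $m_nb(2t_n)\to0$. Put $h(x)=\bar\phi(x;\tilde\psi)-\bar\phi(x;\psi)$. Then
\[
\Pn\|h\|=o_p(1),\qquad n^{1/2}\,\Pn|\hat\psi^\top h|=o_p(1).
\]
If $g(t)=O(t^\delta)$, both quantities are $O_p(n^{-\delta/2})$.
\end{lemma}

\begin{proof}
Let $s=\|\hat\psi-\psi\|$ and work on the event $N\subset\hat N\subset\psi^\perp$. There $\tilde\psi\perp N$, and
\[
\tilde\psi-\psi=(I-\Pi_{\hat N})(\hat\psi-\psi),\qquad\hat\psi-\tilde\psi=\Pi_{\hat N}(\hat\psi-\psi)
\]
both have norm at most $s$. By \eqref{eq:same}, $\|h\|\le2B\one\{\Gamma\le2Bs\}$.

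Each parameter weakly prefers its own maximizers, so $\psi^\top h\le0\le\tilde\psi^\top h$. Therefore
\[
(\hat\psi-\tilde\psi)^\top h\le\hat\psi^\top h\le(\hat\psi-\psi)^\top h,
\]
which gives $|\hat\psi^\top h|\le s\|h\|$.

Given $\epsilon>0$, choose $C$ so that $2Bs\le Cn^{-1/2}$ with probability at least $1-\epsilon$ for large $n$. When this also holds, both quantities in the lemma are at most $\max(2B,C)\,\Pn\one\{\Gamma\le Cn^{-1/2}\}$. The last sample mean has expectation $g(Cn^{-1/2})$, which tends to zero at every law. Both claims follow from Markov's inequality and Lemma~\ref{lem:recover}.
\end{proof}

\section{Proof of Main Theorem~\ref{thm:main}}

Write $R_j=\bar\phi_j(X_j;\psi_j)-\Phi_j$, and let $h_j$ be as in Lemma~\ref{lem:policy}. Since $\psi_j^\top\bar\phi_j(x;\psi_j)=\max_\tau\psi_j^\top\phi_j(\tau,x)$,
\[
W_l=Y+\sum_{j>l}\psi_j^\top R_j,\qquad\hat W_l=Y+\sum_{j>l}\hat\psi_j^\top(R_j+h_j).
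\]
Assumption~\ref{ass:nuis} and the law of large numbers give $\hat G_l\to G_l$ and $\Pn(\hat M_lR_j^\top)\to J_{lj}$ in probability. For $l=0$ the two displays of that assumption hold trivially. With probability tending to one, every $\hat G_l$ is invertible and
\begin{equation}\label{eq:decomp}
\hat G_l(\hat\psi_l-\psi_l)=\Pn\{\hat M_l(W_l-\hat q_l-\psi_l^\top\hat M_l)\}
+\sum_{j>l}\Pn(\hat M_lR_j^\top)(\hat\psi_j-\psi_j)
+\sum_{j>l}\Pn(\hat M_l\,\hat\psi_j^\top h_j).
\end{equation}

(i) We use backward induction on $l$, starting from $l=H$, where both sums are empty. Let $l\ge k$ and suppose that \eqref{eq:AL} holds for all $j>l$. Those $\hat\psi_j$ are then $n^{1/2}$-consistent, so Lemma~\ref{lem:policy} applies to them by \eqref{eq:C}. As $\hat M_l$ is bounded, the last sum in \eqref{eq:decomp} is $o_p(n^{-1/2})$.

The first term is $\Pn(M_l\varepsilon_l)+o_p(n^{-1/2})$ by Assumption~\ref{ass:nuis}. The middle sum is $\sum_{j>l}J_{lj}\Pn\rho_j+o_p(n^{-1/2})$ by the induction hypothesis. Multiplying by $\hat G_l^{-1}$ gives \eqref{eq:AL}. The same argument with $h_j=0$ shows that the oracle satisfies \eqref{eq:AL} even without \eqref{eq:C}.

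(ii) The $h_j$ are bounded and $\Pn\|h_j\|=o_p(1)$ for $j>k$. With (i), this gives $\Pn(\hat W_l-W_l)^2=o_p(1)$ and consistency of the estimated $J_{lj}$, for $l\ge k$. Assumption~\ref{ass:nuis} and backward induction in \eqref{eq:if} then give $\Pn\|\hat\rho_l-\rho_l\|^2=o_p(1)$. Hence $\hat\Sigma\to\Sigma$ in probability. The coverage statement follows from the central limit theorem and Slutsky's lemma.

(iii) Subtracting the oracle's estimating equation from ours gives
\[
\hat G_l(\hat\psi_l-\hat\psi_l^\circ)=\sum_{j>l}\Pn(\hat M_lR_j^\top)(\hat\psi_j-\hat\psi_j^\circ)+\sum_{j>l}\Pn(\hat M_l\,\hat\psi_j^\top h_j).
\]
The last sum is $O_p(n^{-(1+\delta)/2})$ by Lemma~\ref{lem:policy}. Since $\hat\psi_H=\hat\psi_H^\circ$, backward induction proves the claim.

Finally, under the default tuning \eqref{eq:C} holds whenever $b_j(t)=o\{1/\log(1/t)\}$. Proposition~\ref{prop:b} gives this in each of the three listed cases. \qed

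\section{Verifying Assumption~\ref{ass:nuis}}\label{app:nuis}

Drop the period index and put $u=\hat r-r$ and $v=\hat q-q-\psi^\top u$. Then
\begin{equation}\label{eq:orth}
\hat M(W-\hat q-\psi^\top\hat M)-M\varepsilon=-Mv-u\varepsilon+uv.
\end{equation}
For fixed functions $u$ and $v$ of $X$, the first two terms have mean zero, because $\E(M\mid X)=0$ and $\E(\varepsilon\mid X)=0$. Under \eqref{eq:rates}, the third has $L_1$ norm at most $\|u\|_2\|v\|_2=o_p(n^{-1/2})$.

\paragraph{Cross-fitting.} Condition on the training data of a fold. The first two terms in \eqref{eq:orth} have conditional variance $o_p(1)$, so their average over the fold is $o_p(n^{-1/2})$ by Chebyshev's inequality. Markov's inequality handles the third term and the empirical squared errors. Summing over the folds gives Assumption~\ref{ass:nuis}.

\paragraph{The estimates of \cite{CAS}.} We read their theorem as including invertibility of $G_2$ and uniform boundedness of the regression classes, which its proof uses. Boundedness of $Y$ then follows from their assumptions. For $k=1$, our proof uses $\phi_1$ only through $\Phi_1$, which they assume bounded.

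With their notation on the right, take $(\hat r_2,\hat q_2,\hat r_1,\hat q_1)=(\hat r,\hat h,\hat p_1,\hat q-\hat p_{2,\beta})$. Their assumptions and their lemma on rates for $\hat p_{2,\beta}$ put these within $o_p(n^{-1/4})$ in $L_2$ of deterministic targets. Those targets equal ours, except that the target of $\hat q_1$ contains a softmax in place of the maximum. The difference is uniformly at most $K/\beta=o(n^{-1/4})$, so \eqref{eq:rates} holds.

We use the localized concentration bound of \cite{FS}, in the form applied in the appendix of \cite{CAS}. Let $\hat f$ lie in a uniformly bounded class with critical radius $\delta_n$ about a deterministic target $f_n$, and let $\ell$ be uniformly Lipschitz in its first argument. Then, with $\delta_n'=\delta_n+(\log n/n)^{1/2}$,
\[
(\Pn-P)\{\ell(\hat f(X),Z)-\ell(f_n(X),Z)\}=O_p\big(\delta_n'\|\hat f-f_n\|_2+\delta_n'^2\big).
\]
Under their assumption $\delta_n=o(n^{-1/4})$, this is $o_p(n^{-1/2})$. Replacing the smoothed target by ours adds a centered sample mean of variance $o(1/n)$. Taking for $\ell$ the coordinates of \eqref{eq:orth}, and then the squared regression errors, gives Assumption~\ref{ass:nuis}.

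\section{Omitted Proofs from Section~\ref{sec:limits}}

\subsection{Proof of Proposition~\ref{prop:soft}}

Take $\vartheta=1/2$ and $\nu$ supported in $[0,1/2]$. Put $z=1/2-U\ge0$ and $\hat z=(1,-U)\hat\psi_2$, so that $\sup_U|\hat z-z|=O_p(n^{-1/2})$. On $\{z=0\}$ we have $\hat z=n^{-1/2}\xi_n$, where $\xi_n=n^{1/2}(1,-1/2)(\hat\psi_2-\psi_2)$. This converges in law to a centered normal variable $\xi$, which is nondegenerate because $\operatorname{var}(Y\mid X_2,T_2)\ge3$.

Let $\kappa_\beta(y)=y/(1+e^{\beta y})$. Since $M_1=T_1-1/2$ and $\hat G_1=1/4$, the difference $Q_n=n^{1/2}(\hat\psi_1^\beta-\hat\psi_1^\circ)$ equals
\begin{equation}\label{eq:Q}
Q_n=\Pn(T_1\one\{z=0\})\,\xi_n\tanh\Big(\frac{\beta\xi_n}{2n^{1/2}}\Big)-2n^{1/2}\,\Pn\big[T_1\one\{z>0\}\kappa_\beta(\hat z)\big].
\end{equation}
We have $|\kappa_\beta'(y)|\le Ce^{-\beta y_+/2}$ for an absolute constant $C$, and $0\le\kappa_\beta\le1/\beta$ on $[0,\infty)$. Put $A_n=n^{1/2}\E\kappa_\beta(z)$.

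(a) Let $z=0$ with probability $1/2$, and otherwise let $z$ have density proportional to $z^{\delta-1}$ on $(0,1/2)$. Period two has three carriers, \eqref{eq:density} holds, and $A_n\asymp n^{1/2}\beta^{-1-\delta}$.

When $\sup|\hat z-z|\le C'n^{-1/2}$, the derivative bound gives
\[
n^{1/2}|\kappa_\beta(\hat z)-\kappa_\beta(z)|\le CC'\big(\one\{z\le2C'n^{-1/2}\}+e^{-\beta z/4}\big).
\]
The right side has expectation $O(n^{-\delta/2}+\beta^{-\delta})$ over $\{z>0\}$. Also $n^{1/2}(\Pn-P)\{T_1\kappa_\beta(z)\}=O_p(\beta^{-1})$. So the second term of \eqref{eq:Q} is $-A_n+O_p(n^{-\delta/2}+\beta^{-\delta})$.

Let $\lambda_n=\min(1,\beta n^{-1/2})$ and $c_n=\max(\lambda_n,A_n)$. There are two cases.
\begin{itemize}
\item If $\beta\ge n^{1/(2+\delta)}$, then $\lambda_n\ge n^{-\delta/(4+2\delta)}$ and $\beta^{-\delta}\le n^{-\delta/(2+\delta)}$.
\item Otherwise $A_n\gtrsim n^{-\delta/(4+2\delta)}$ and $\beta^{-\delta}\asymp A_n\beta n^{-1/2}=o(A_n)$.
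\end{itemize}
In both cases $c_n\gtrsim n^{-\delta/(4+2\delta)}$ and $n^{-\delta/2}+\beta^{-\delta}=o(c_n)$.

Every subsequence has a further subsequence on which $\beta n^{-1/2}\to\lambda\in[0,\infty]$, $\lambda_n/c_n\to a$ and $A_n/c_n\to a'$, where $\max(a,a')=1$. Along it, $Q_n/c_n$ converges in law to $af_\lambda(\xi)/4-a'$. Here $f_0(y)=y^2/2$, $f_\infty(y)=|y|$, and $f_\lambda(y)=y\tanh(\lambda y/2)/\min(1,\lambda)$ otherwise. Each $f_\lambda$ is strictly increasing in $|y|$, so the limit is almost surely nonzero. This proves (a).

(b) If $\limsup\beta n^{-1/2}>0$, use a law from (a). Then $c_n$ is bounded away from zero along a subsequence, so $Q_n$ is not $o_p(1)$. The oracle satisfies \eqref{eq:AL}, and therefore $\hat\psi_1^\beta$ does not.

If $\beta=o(n^{1/2})$, choose increasing $n_j$ with $n_j^{1/2}/\beta_{n_j}\ge4^j$. With probability $2^{-j}$, $j\ge1$, draw $z$ uniformly from $[1/(4\beta_{n_j}),1/(2\beta_{n_j})]$. This law has a density, so period two has two carriers. On the $j$th interval $\kappa_{\beta_{n_j}}\ge1/(12\beta_{n_j})$, which gives $A_{n_j}\ge2^j/12$. The bounds on $\kappa_\beta$ and $\kappa_\beta'$ give $Q_n=-A_n+O_p(1)$, so $Q_{n_j}\to-\infty$ in probability. \qed

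\subsection{Proof of Theorem~\ref{thm:sharp}}

For (a), take $t_n=n^{-1/2}\log n$ and $m_n=\min\{n,\lceil\bar\omega(2t_n)^{-1/2}\rceil\}$. Then $m_n\to\infty$ and $m_n\bar\omega(2t_n)\to0$.

For (b), let $\nu_0$ be the uniform law on $[0,1]$. Call $\nu$ \emph{simple} if it is a mixture of $\nu_0$, with weight at least $1/2$, and finitely many point masses. For simple $\nu$, every $P_{\vartheta,\nu}$ has finitely many carriers, so it lies in $\mathcal P(\Omega)$. It also satisfies \eqref{eq:density} with $\delta=1$, since the positive gaps have no atoms close to zero. We use only that $\hat\theta_n$ is asymptotically linear at these laws.

\paragraph{Step 1: A large error next to one atom.}
Let $\nu$ be simple, let $u$ be an atom of $\nu$ in the interior of a compact interval $I\subset(0,1)$, and let $j\ge1$. We claim that there are $n\ge j$ and a nondegenerate compact interval $I'\subset I\setminus\{u\}$ such that
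\begin{equation}\label{eq:hump}
P_{\vartheta,\nu}^n\big\{n^{1/2}|\hat\theta_n-F_\nu(\vartheta)|>j+1\big\}>1-1/j\qquad\text{for all }\vartheta\in I'.
\end{equation}

The model $\vartheta\mapsto P_{\vartheta,\nu}$ is differentiable in quadratic mean, because the conditional probability of $Y=2$ is affine in $\vartheta$ and lies in $[1/4,3/4]$. Let $\sigma^2$ be the variance of the influence function of $\hat\theta_n$ at $P_{u,\nu}$, and let $c$ be its covariance with the score. By Le Cam's third lemma \cite[Theorem 7.2 and Example 6.7]{vdV}, under $\vartheta_n=u+an^{-1/2}$,
\[
n^{1/2}\{\hat\theta_n-F_\nu(\vartheta_n)\}\ \Rightarrow\ \mathcal N\big((c-F'_\pm)a,\ \sigma^2\big).
\]
Here $F'_\pm$ is the right or left derivative of $F_\nu$ at $u$, according to the sign of $a$.

Since $F'_+-F'_-=\nu\{u\}>0$, at least one of these derivatives differs from $c$. Take $a$ of the corresponding sign with $|a|$ large. Then for all large $n$, $\vartheta_n$ is interior to $I\setminus\{u\}$ and the inequality in \eqref{eq:hump} holds at $\vartheta_n$. Fix such an $n$. The left side of \eqref{eq:hump} is lower semicontinuous in $\vartheta$, because $F_\nu$ is continuous and $P^n_{\vartheta,\nu}$ is continuous in total variation. So the inequality holds on an interval around $\vartheta_n$, which proves the claim.

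\paragraph{Step 2: A tree of laws.}
We construct a simple law $\nu_J$ and an interval $I_J$ for every finite set $J$ of positive integers. Start with $\nu_\emptyset=\nu_0$, $I_\emptyset=[1/4,3/4]$, $p_1=1/4$ and $s_0=1$.

At level $j$, consider each of the finitely many $J$ with $\max J=j$, and write $J^-=J\setminus\{j\}$. Let $u_J$ be the midpoint of $I_{J^-}$, and obtain $\nu_J$ from $\nu_{J^-}$ by moving weight $p_j$ from the uniform component to a point mass at $u_J$. Step 1, applied to $(\nu_J,u_J,I_{J^-},j)$, gives $n_J\ge j$ and $I_J\subset I_{J^-}\setminus\{u_J\}$. Then set
\[
p_{j+1}=\min\Big\{\frac{p_j}{2},\ \frac1{2j\max_Jn_J}\Big\},\qquad
s_j=\frac12\min\Big\{s_{j-1},\ \min_J\operatorname{dist}(u_J,I_J)\Big\},
\]
with $J$ ranging over level $j$. Both sequences are positive and decrease strictly to zero. Since $\sum_jp_j\le1/2$, every $\nu_J$ is simple.

\paragraph{Step 3: Choosing a branch.}
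Some $\omega\in\Omega$ satisfies $\omega(s_j)\ge p_j$ for infinitely many $j$. Otherwise $\Omega$ would be dominated by the modulus that equals $p_j$ on $(s_{j+1},s_j]$ and $p_1$ on $(s_1,\infty)$.

Fix such an $\omega$ and let $\mathcal J$ be the infinite set of these $j$. For $j\in\mathcal J$, write $u^j,\nu^j,I^j,n^j$ for the objects indexed by $\mathcal J\cap\{1,\dots,j\}$. The compact intervals $I^j$ are nested, so they have a common point $\vartheta$. Let $\nu$ be the mixture that gives weight $p_j$ to the point $u^j$, for $j\in\mathcal J$, and the remaining weight to $\nu_0$.

\paragraph{Step 4: The law lies in $\mathcal P(\Omega)$.}
We have $|\vartheta-u^j|\ge2s_j$. Thus $\vartheta$ is not an atom of $\nu$, and the second period tie space is $\{0\}$. The projection of $\psi_2$ on the line through $(1,-u^j)$ has length $|\vartheta-u^j|/\{1+(u^j)^2\}^{1/2}\ge s_j$. Its projection on $\R^2$ has length at least one.

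For $t<1$, let $j(t)$ be the least $j\in\mathcal J$ with $s_j\le t$. Then
\[
b_2(t)\le\sum_{j\in\mathcal J}p_j\one\{s_j\le t\}\le2p_{j(t)}\le2\omega(s_{j(t)})\le2\omega(t).
\]
Since $b_1$ vanishes near zero, $P_{\vartheta,\nu}\in\mathcal P(\Omega)$.

\paragraph{Step 5: The estimator fails there.}
Let $j\in\mathcal J$ and $n=n^j$. The total variation distance between $\nu$ and $\nu^j$ is at most $\sum_{i>j}p_i\le2p_{j+1}\le1/(jn)$. Hence $P^n_{\vartheta,\nu}$ and $P^n_{\vartheta,\nu^j}$ are within $1/j$ in total variation, and $n^{1/2}|F_\nu(\vartheta)-F_{\nu^j}(\vartheta)|\le1$. As $\vartheta\in I^j$, \eqref{eq:hump} yields
\[
P^n_{\vartheta,\nu}\big\{n^{1/2}|\hat\theta_n-F_\nu(\vartheta)|>j\big\}\ge1-2/j.
\]
Letting $j\to\infty$ in $\mathcal J$ completes the proof. \qed

\end{document}
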